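\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol{\varsigma}}
\newcommand{\im}{\operatorname{im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We study finite abstractions of nonlinear discrete-time stochastic games whose noise may act in fewer directions than the state has. The dynamics are $C^1$ and Lipschitz, the input sets are finite, and specifications are finite automata on a bounded region, read with a tolerance $\epsilon$. Suppose that the noise reaches all directions after a fixed number of steps along every open-loop input sequence. For one player, we prove that the grid abstraction of mesh $\eta$ has error $O(H(\eta/\epsilon)^\alpha)$ over horizon $H$, for some $\alpha>0$. Abstractions of size polynomial in $H$ therefore exist without any stability assumption. For two players this is false: a planar switched affine game with bounded noise satisfies the same hypothesis, yet an abstraction that serves all initial states and all horizons up to $H$ needs $2^H$ states. We then give an additional rank condition under which the bound holds for two players, with every $\alpha<1$. It covers games with one analytic slope-restricted nonlinearity, whatever the slope bounds, provided that the noise enters the nonlinearity in one step and controls the linearization at one point. Some of these games admit no accurate two-sided approximate probabilistic relation with any finite game.
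\end{abstract}

\title[Abstractions of Stochastic Games with Degenerate Noise]{Abstractions of Finite-Input Stochastic Games with Degenerate Noise: Polynomial Size under Rank Conditions, and an Exponential Gap between One and Two Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivation.}
A finite abstraction is useful for controller synthesis only if its error stays small over the whole horizon of the specification. Two mechanisms are commonly used to secure this. Noise that acts in every direction hides the quantization error, and incremental stabilizability makes that error decay. Many models have neither property: the noise enters through a few coordinates, and nearby trajectories separate. The general Lipschitz estimate then calls for a mesh that is exponentially small in the horizon.

Zhong, Lavaei, Zamani and Caccamo~\cite{ZLZC} carried the second mechanism from Markov decision processes to two-player games. They construct $(\epsilon,\delta)$-approximate probabilistic relations for games with a slope-restricted nonlinearity, and leave general nonlinear games open. In their running example, one scalar noise drives three states and reaches all directions after three steps. This suggests two questions. Can such noise replace stability? Does the answer depend on the presence of an adversary? For finite input sets, we show that it can for one player, that it cannot in general for two, and that it can for two under a further rank condition.

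{\bf Related Works.}
Error bounds linear in the horizon are known for kernels with Lipschitz one-step densities~\cite{AKLP}, and such grids are used for games in~\cite{Ding}. The recent convergence theory in~\cite{GL} also assumes a one-step density. Partially degenerate noise is treated in~\cite{SA} by propagating Lipschitz constants, which in general grow geometrically with the horizon. Incremental stability or stabilizability is used in~\cite{ZMMAL,HSA,ZLZC}. In~\cite{HH}, a shift of the current noise helps to stabilize the error of a linear system. The completeness results of~\cite{ML} compare the abstraction with a perturbed system, whereas we keep the dynamics unchanged. Size lower bounds for deterministic systems are given in~\cite{DG}, and the computational benefit of nondegenerate noise is studied in~\cite{BGR}.

Our proofs borrow several ideas. The open-loop rank condition is classical for Markov chains~\cite[Chapter 7]{MT}, and non-adapted shifts of degenerate noise are central to~\cite{HM}. H\"older continuity is derived from decay of oscillation, as in~\cite{KS}. For games, we combine a blow-up argument~\cite{Simon}, Young measures on rescaled functions~\cite{AM}, and the mechanism of velocity averaging~\cite{GLPS,Gerard}. The lower bound uses the fact that two individually random points can have a fixed sum, as in self-correction of linear functions~\cite{BLR}.

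{\bf Contributions.}
All results concern $C^1$ Lipschitz dynamics, finite input sets, noise with a density in its own coordinates, and automata on a bounded region read with tolerance $\epsilon$.
\begin{enumerate}[(i)]
\item For one player, an open-loop rank condition (\textbf{H}) implies that the grid abstraction has error $O(H(\eta/\epsilon)^\alpha)$ for some $\alpha>0$ (Theorems~\ref{thm:one} and~\ref{thm:main}).
\item For two players, (\textbf{H}) is not enough. A planar game satisfying it needs $2^H$ abstract states to serve all initial states and all horizons up to $H$, however the abstraction is built (Theorem~\ref{thm:lower}).
\item For two players, (\textbf{H}) and a second condition (\textbf{T}) give the bound for every $\alpha<1$ (Theorems~\ref{thm:two} and~\ref{thm:main}). This is arbitrarily close to the rate of~\cite{AKLP} for nondegenerate noise. Corollary~\ref{cor:class} gives simple sufficient tests, one of them for the class of~\cite{ZLZC}.
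\end{enumerate}
In (i) and (iii), the refined controller comes with a guarantee computed from the abstraction alone. The bounds do not pass through approximate probabilistic relations, and Proposition~\ref{prop:norel} shows that two-sided ones need not exist.

{\bf Organization.}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:rank} the rank conditions. Section~\ref{sec:abs} constructs the abstraction and gives the regularity theorems. Section~\ref{sec:ctrl} treats controller synthesis and the lower bound. Section~\ref{sec:case} discusses examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries and Notations}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. For $t\in\R$, $\langle t\rangle$ is the distance from $t$ to $\Z$. The H\"older seminorm of $g$ is $[g]_\alpha=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\alpha$. We denote by $[x]$ a nearest point of $\eta\Z^s$, with a fixed rule for ties. A \emph{field} on a Euclidean space assigns to each point a linear subspace of that space, with Borel measurable orthogonal projection. ``Almost every'' refers to Lebesgue measure.

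\subsection{Discrete-Time Stochastic Games}
We consider games
\begin{equation}\label{eq:game}
\mathfrak D:\quad x(k+1)=f(x(k),u(k),w(k),\varsigma(k)),\qquad x(k)\in\R^s.
\end{equation}
As in~\cite{ZLZC}, Player~I chooses $u(k)\in U$, Player~II sees this choice and selects $w(k)\in W$, and then the noise is drawn. Strategies may be randomized and history dependent. The game has \emph{one player} if $U$ or $W$ is a singleton. For $a=(u,w)$, we write $f_a(x,\varsigma)=f(x,u,w,\varsigma)$. The following assumption is in force throughout.

\begin{assumption}\label{asm}
The sets $U$ and $W$ are finite. The variables $\varsigma(k)\in\R^d$ are independent with a common density $\gamma$. Each $f_a$ is $C^1$, and for some $\Lambda\ge1$,
\[
|f_a(x,\varsigma)-f_a(y,\varsigma')|\le\Lambda(|x-y|+|\varsigma-\varsigma'|).
\]
\end{assumption}
We allow $d<s$, so the transition kernel need not have a density.

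{\bf Running example.}
Let $x=(\zeta_1,\zeta_2,z)$, $U=\pi\Z\cap[-110,110]$, $W=\{-\frac12,\frac12\}$, and
\begin{equation}\label{eq:run}
\zeta_1^+=-5\zeta_2+z,\qquad \zeta_2^+=5\zeta_1+\tfrac12\sin z,\qquad z^+=u+w+\varsigma,
\end{equation}
where $\varsigma$ is a standard Gaussian scalar.

\subsection{Deterministic Finite Automata}
Fix a compact region of interest $X\subset\R^s$, and let $X_1$ be its closed $1$-neighborhood. A property consists of a horizon $H\ge1$, a deterministic finite automaton (DFA) $\mathcal A=(Q,q_0,\Pi,\tau,Q_F)$, and a Borel labelling $L:\R^s\to\Pi$. We require that $L$ equals a fixed letter $\bot$ outside $X$, and that every state $\tau(q,\bot)$ is absorbing. The outcome is thus settled once the state leaves $X$.

A word $\sigma_0\cdots\sigma_H$ is accepted if it leads from $q_0$ into $Q_F$. The satisfaction problem of~\cite{ZLZC} corresponds to absorbing accepting states, and the violation problem to the complement of such an automaton.

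\begin{definition}
An \emph{$\epsilon$-trace} of $x(0),\dots,x(H)$ is a word $L(y_0)\cdots L(y_H)$ with $|y_k-x(k)|<\epsilon$ for all $k$. For an initial state $x_0$, let
\begin{align*}
v^-_\epsilon(x_0)&=\sup\inf\,\PP\{\text{every $\epsilon$-trace is accepted}\},\\
v^+_\epsilon(x_0)&=\sup\inf\,\PP\{\text{some $\epsilon$-trace is accepted}\}.
\end{align*}
The supremum is over strategies of Player~I and the infimum over those of Player~II. A function $\hat v$ is \emph{$(\epsilon,\delta)$-accurate} if $v^-_\epsilon-\delta\le\hat v\le v^+_\epsilon+\delta$ at every initial state.
\end{definition}
The exact value lies between $v^-_\epsilon$ and $v^+_\epsilon$. Here $\delta$ is the error over the entire horizon, and not per step.

\begin{problem}\label{prob}
For which games can $(\epsilon,\delta)$-accurate values, and controllers achieving them, be obtained from a finite abstraction of size polynomial in $H$, $1/\epsilon$ and $1/\delta$?
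\end{problem}

\section{Rank Conditions for Degenerate Noise}\label{sec:rank}

For a word $\mathbf a\in(U\times W)^r$ and a noise block $\bs=(\varsigma(0),\dots,\varsigma(r-1))$, let $\Phi_{\mathbf a}(x,\bs)$ be the state reached from $x$ after $r$ steps.

\begin{definition}
Condition {\rm(\textbf H)} holds if there is $r\ge1$ such that, for every $x\in\R^s$ and $\mathbf a\in(U\times W)^r$, the matrix $D_{\bs}\Phi_{\mathbf a}(x,\bs)$ has rank $s$ almost surely.
\end{definition}

For smooth $f_a$, Sard's theorem shows that (\textbf H) says exactly that all open-loop $r$-step laws have densities. For analytic $f_a$, it suffices to find one noise block of full rank for each $x$ and $\mathbf a$.

The second condition tracks the directions in which the cost-to-go function has already been smoothed. Given a field $\Delta$, put
\begin{equation}\label{eq:Gamma}
\Gamma_a^\Delta(x,\varsigma)=\big\{e\in\R^s:\ D_xf_a(x,\varsigma)e\in\Delta(f_a(x,\varsigma))+\im D_\varsigma f_a(x,\varsigma)\big\}.
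\end{equation}

\begin{definition}\label{def:T}
We write $\Delta\rightsquigarrow\Delta'$ if, for almost every $x$, every $a\in U\times W$ and every $\xi\in\R^s$,
\begin{equation}\label{eq:T}
\PP\{\xi\perp\Gamma_a^\Delta(x,\varsigma)\}>0\quad\Longrightarrow\quad\xi\perp\Delta'(x).
\end{equation}
Condition {\rm(\textbf T)} holds if each $[D_xf_a\ \ D_\varsigma f_a]$ has rank $s$ almost everywhere, and there are fields
\[
\{0\}=\Delta_0\rightsquigarrow\Delta_1\rightsquigarrow\dots\rightsquigarrow\Delta_m=\R^s.
\]
\end{definition}

To cancel an error step by step through the noise, one would need $\Delta'(x)\subseteq\Gamma^\Delta_a(x,\varsigma)$ almost surely. Implication~\eqref{eq:T} is weaker, because $\Gamma^\Delta_a$ may rotate with the noise and only span $\Delta'(x)$. However, the same $\Delta'$ must serve all inputs.

\section{Abstraction Synthesis for Nonlinear Games}\label{sec:abs}

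\subsection{Construction of Finite Abstractions}
Let $0<\eta\le\epsilon\le1$. The abstraction is the usual rounded game
\[
\widehat{\mathfrak D}:\quad \hat x(k+1)=[f(\hat x(k),u(k),w(k),\varsigma(k))].
\]
Let $\lambda_\sigma(x)$ be the probability that a uniform point of the open cube with center $x$ and side $\epsilon$ has label $\sigma$. The distributions $\lambda(x)$ and $\lambda(y)$ are within $s|x-y|/\epsilon$ in total variation. Put $P_ag(x)=\EE g(f_a(x,\varsigma))$, and define cost-to-go functions by
\begin{equation}\label{eq:V}
\begin{aligned}
V_0(x,q)&=\mathbf 1_{Q_F}(q),\\
V_{n+1}(x,q)&=\sum_{\sigma\in\Pi}\lambda_\sigma(x)\max_{u\in U}\min_{w\in W}P_{(u,w)}V_n(\cdot,\tau(q,\sigma))(x).
\end{aligned}
\end{equation}
Define $\hat V_n$ on $\eta\Z^s\times Q$ by the same recursion, with $\hat P_ag(\hat x)=\EE g([f_a(\hat x,\varsigma)])$ in place of $P_a$.

Both $V_n(\cdot,q)$ and $\hat V_n(\cdot,q)$ are constant outside $X_1$. The lattice points there can be merged into one absorbing state, which leaves $O(\eta^{-s})$ states. The abstract value is $\hat v(x_0)=\hat V_{H+1}([x_0],q_0)$.

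\subsection{Regularity Independent of the Horizon}
The Lipschitz estimate for $V_n$ grows like $\Lambda^n$. Our main technical results replace it by
\begin{equation}\label{eq:holder}
[V_n(\cdot,q)]_\alpha\le C\epsilon^{-\alpha}\qquad\text{for all }n\ge0\text{ and }q\in Q.
\end{equation}
From now on, $C$ denotes constants that depend only on the game, $X$, $|\Pi|$ and $\alpha$. In particular, they do not depend on $H$, $|Q|$, $\epsilon$ or $\eta$.

\begin{theorem}\label{thm:one}
If the game has one player and satisfies {\rm(\textbf H)}, then~\eqref{eq:holder} holds for some $\alpha\in(0,1)$ depending only on the game and $X$.
\end{theorem}

\begin{theorem}\label{thm:two}
If the game satisfies {\rm(\textbf H)} and {\rm(\textbf T)}, then~\eqref{eq:holder} holds for every $\alpha\in(0,1)$.
\end{theorem}

The proofs are given in Appendix~\ref{app:A}. The common difficulty is that (\textbf H) merges two nearby trajectories only by shifting the noise in a way that depends on later inputs, while those inputs depend on the noise. For one player, we blur the noise seen by an optimal strategy. The blurred strategy still plays the original input word with probability bounded below, and this reduces the oscillation of $V_n$ by a fixed factor at each scale. For two players, we show that oscillations at a vanishing scale disappear successively along $\Delta_1,\dots,\Delta_m$.

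\begin{remark}
If the noise expels the state from $X_1$ with probability at least $p>0$ per step, as additive Gaussian noise does, this loss alone gives a H\"older exponent of order $p$. Neither theorem uses such a loss, and both apply when the state can remain in $X$ forever.
\end{remark}

\begin{remark}
Finiteness of $U$ cannot be dropped from Theorem~\ref{thm:one}. Take $U=[-1,1]$, $\zeta^+=2\zeta+\sin^2(z-u)$ and $z^+=\varsigma$, with $\varsigma$ uniform on $[-1,1]$. Then {\rm(\textbf H)} holds with $r=2$. The value of staying in $[-2,2]^2$ is $1$ at the origin, using $u=z$. At $(\zeta,0)$ with $\zeta>0$, it is $0$ for large $H$.
\end{remark}

\subsection{Two Classes of Nonlinear Games}
The first class below is that of~\cite[Section 4]{ZLZC}, with finite input sets.

\begin{corollary}\label{cor:class}
Let $f=g(x)+Bu+Dw+R\varsigma$. Conditions {\rm(\textbf H)} and {\rm(\textbf T)} hold, and hence~\eqref{eq:holder} holds for every $\alpha\in(0,1)$, in each of the following cases.
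\begin{enumerate}[(a)]
\item $g(x)=Ax+E\varphi(Fx)$, where $\varphi:\R\to\R$ is analytic and Lipschitz, $FR\neq0$, and $(A+\varphi'(c)EF,R)$ is controllable for some $c\in\R$.
\item $g$ is analytic and Lipschitz, $Dg$ is invertible everywhere, and for each $y\in\R^s$ the spaces $\im R$ and $Dg(y+R\varsigma)^{-1}\im R$, $\varsigma\in\R^d$, together span $\R^s$.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:A}. Neither case restricts $B$, $D$, or the size of the Lipschitz constant.

{\bf Running example (continued).}
In~\eqref{eq:run} we have $FR=1$ and $\varphi'(\pi/2)=0$. The vectors $R=e_3$, $AR=e_1$ and $A^2R=5e_2$ are independent, so case (a) applies.

\section{Controller Synthesis Problem}\label{sec:ctrl}

\subsection{Abstractions of Polynomial Size}
We first refine the abstract policy and attach a computable error to it.

\begin{definition}
The controller $\mathbf C$ stores a state $q$ of $\mathcal A$, initially $q_0$. At time $k$, it draws a letter $\sigma_k$ from $\lambda([x(k)])$, replaces $q$ by $\tau(q,\sigma_k)$, and applies an input $u$ that maximizes
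\[
\min_{w\in W}\hat P_{(u,w)}\hat V_{H-k}(\cdot,q)([x(k)]).
\]
Its \emph{certified error} is $\beta=\beta_1+\dots+\beta_H$, where
\[
\beta_n=\max\big\{|\hat V_n(\hat x,q)-\hat V_n(\hat y,q)|:\ q\in Q,\ \hat x,\hat y\in\eta\Z^s,\ |\hat x-\hat y|\le(\Lambda+1)\eta\big\}.
\]
\end{definition}

This controller uses only the quantized state, and does not observe $w$.

\begin{proposition}\label{prop:cert}
Against every strategy of Player~II, $\mathbf C$ produces a trajectory with an accepted $\epsilon$-trace with probability at least $\hat v(x_0)-\beta$. Moreover, $\hat v$ is $(\epsilon,\beta)$-accurate.
\end{proposition}

Proposition~\ref{prop:cert} needs no rank condition. The rank conditions ensure that $\beta$ is small.

\begin{theorem}\label{thm:main}
Assume {\rm(\textbf H)}. Suppose either that the game has one player and $\alpha$ is as in Theorem~\ref{thm:one}, or that {\rm(\textbf T)} holds and $\alpha\in(0,1)$ is arbitrary. Then, for every property and all $0<\eta\le\epsilon\le1$,
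\[
\hat v\ \text{ is }\ \big(\epsilon,\,CH(\eta/\epsilon)^\alpha\big)\text{-accurate},\qquad\text{and}\qquad\beta\le CH^2(\eta/\epsilon)^\alpha.
\]
For $\delta\in(0,1)$, it follows that $O(\epsilon^{-s}(H/\delta)^{s/\alpha})$ abstract states suffice for $(\epsilon,\delta)$-accuracy at all horizons up to $H$, and that $O(\epsilon^{-s}(H^2/\delta)^{s/\alpha})$ suffice for $\beta\le\delta$.
\end{theorem}

The proofs are given in Appendix~\ref{app:B}. The constant $C$ comes from compactness and is not explicit, but a designer does not need it. One halves $\eta$ until the computed $\beta$ is at most $\delta$, and Theorem~\ref{thm:main} guarantees that this stops at polynomial size.

\subsection{An Exponential Lower Bound for Two Players}
Consider the planar game
\begin{equation}\label{eq:bad}
\zeta^+=w_1(13\zeta-u_1)+w_2(z-u_2),\qquad z^+=\varsigma,
\end{equation}
where $\varsigma$ is uniform on $[-1,1]$, $W=\{1,3\}\times\{-1,1\}$, and
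\[
U=\big\{l+\tfrac{13i}{25}:\ l\in\Z,\ |l|\le40,\ i=\pm1\big\}\times\big\{\tfrac j{25}:\ j\in\Z,\ |j|\le12\big\}.
\]
Its two-step noise Jacobian is $\operatorname{diag}(\pm1,1)$, so (\textbf H) holds. Let $X=[-4,4]\times[-2,2]$. Let $\psi_n$ be the property that the state stays in $X$ up to time $n$ and that $\langle\zeta(n)\rangle\le\frac1{10}$. All $\psi_n$ are given by one three-state DFA, used with horizon $n$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le\frac1{50}$ and $x_0=(\zeta,z)\in[-3,3]\times[-1,1]$. For the game~\eqref{eq:bad} and the property $\psi_n$,
\begin{equation}\label{eq:osc}
v^-_\epsilon(x_0)=v^+_\epsilon(x_0)=
\begin{cases}1&\text{if }\langle26^n\zeta\rangle\le2/25,\\0&\text{if }\langle26^n\zeta\rangle\ge3/25.\end{cases}
\end{equation}
Suppose that each initial state is assigned one of $N$ abstract states, and that this abstract state determines $(\epsilon,\delta)$-accurate values for $\psi_1,\dots,\psi_H$, with $\delta<\frac12$. Then $N\ge2^H$.
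\end{theorem}

The proof is given in Appendix~\ref{app:B}. Player~I can protect any one digit of $\zeta$ from the noise, and Player~II prevents Player~I from correcting an unfavorable digit. If both inputs of~\eqref{eq:bad} are given to the same player, Theorem~\ref{thm:main} yields polynomial size. The exponential size is therefore caused by the opposition of the players.

\section{Case Studies}\label{sec:case}

\subsection{The Example of~\cite{ZLZC}}
In the running example of~\cite{ZLZC}, one has $\varphi=\sin$, $FR\approx0.73$ and $\det[R\ \ AR\ \ A^2R]\approx0.055$. Corollary~\ref{cor:class}(a) applies with $c=\pi/2$, for any finite input sets. It still applies if the invertible matrix $B$ of that example is replaced by an arbitrary one.

\subsection{Running Example (continued): Comparison with Probabilistic Relations}
A relation witnessing $\widehat{\mathfrak D}\preceq^\delta_\epsilon\mathfrak D$ in the sense of~\cite[Definition 3.2]{ZLZC} has two properties. Related states have outputs within Euclidean distance $\epsilon$. Also, from related states, for every $\hat u$ there is $u$ such that for every $w$ there is $\hat w$ for which the successors can be coupled to be related with probability at least $1-\delta$. Bounding values in both directions by this method uses a second relation, witnessing $\mathfrak D\preceq^\delta_\epsilon\widehat{\mathfrak D}$.

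\begin{proposition}\label{prop:norel}
Let $\mathfrak D$ be~\eqref{eq:run} with the state as output, and let $\epsilon\le\frac14$ and $\delta\le\frac16$. There is no finite game $\widehat{\mathfrak D}$ with relations witnessing $\mathfrak D\preceq^\delta_\epsilon\widehat{\mathfrak D}\preceq^\delta_\epsilon\mathfrak D$ such that each $(t,0,0)$, $t\in[0,1]$, has an abstract state related to it by both. This remains true if the two properties are required only when the concrete or the abstract output lies in $[-110,110]^3$.
\end{proposition}

The proof is given in Appendix~\ref{app:C}. Nevertheless, by Theorem~\ref{thm:main}, the plain grid abstraction of~\eqref{eq:run} has error $O(H(\eta/\epsilon)^\alpha)$ for every $\alpha<1$.

\section{Conclusions}\label{sec:concl}
For finite input sets, noise that reaches all directions in finitely many steps yields abstractions of polynomial size for one player. It does not do so for all two-player games, and it does for those that also satisfy (\textbf T). We do not claim that (\textbf T) is necessary, so Problem~\ref{prob} is not fully characterized for two players. The degree of the polynomial grows with the state dimension, and the exponent $\alpha$ in Theorem~\ref{thm:one} may be small. Games with continuous input sets are not covered.

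\appendix

\section{Proof of Statements: Section~\ref{sec:abs}}\label{app:A}

Write $V_n^q=V_n(\cdot,q)$. Since $0\le V_n\le1$, recursion~\eqref{eq:V} gives
\begin{multline}\label{eq:step}
|V_{n+1}^q(x)-V_{n+1}^q(y)|\le\min\{1,s|x-y|/\epsilon\}\\
+\max_{\sigma,a}\big|P_aV_n^{\tau(q,\sigma)}(x)-P_aV_n^{\tau(q,\sigma)}(y)\big|.
\end{multline}
Hence $V_n^q$ is Lipschitz with constant $sn\Lambda^n/\epsilon$. As $\min\{1,t\}\le t^\alpha$, we obtain
\begin{equation}\label{eq:crude}
[V_n^q]_\alpha\le(sn\Lambda^n/\epsilon)^\alpha.
\end{equation}

\subsection{An Open-Loop Coupling}

\begin{lemma}\label{lem:couple}
Assume {\rm(\textbf H)}. Then each $\Phi_{\mathbf a}(x,\bs)$ has a density. Moreover, for every $\vartheta>0$ there are $C_0\ge1$ and $\rho_0\in(0,1]$ with the following property. For every word $\mathbf a$, every $x\in X_1$ and every $y$ with $|x-y|\le\rho_0$, two copies $\bs,\bs'$ of the noise block can be coupled so that
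\[
\PP\big\{\Phi_{\mathbf a}(x,\bs)=\Phi_{\mathbf a}(y,\bs'),\ |\bs-\bs'|\le C_0|x-y|\big\}\ge1-\vartheta.
\]
\end{lemma}

{\bf Proof:}
Fix $\mathbf a$ and $x_*$. At a block $\bs_*$ of full rank, append $rd-s$ linear coordinates to $\Phi_{\mathbf a}(x,\cdot)$ to obtain a local diffeomorphism $\Psi_x$, for $x$ near $x_*$. These charts cover the noise almost surely, which gives the first claim.

By the implicit function theorem, $S_{x,y}=\Psi_y^{-1}\circ\Psi_x$ is defined on a ball around $\bs_*$ for $x,y$ near $x_*$. It is jointly $C^1$, and is the identity when $x=y$. After shrinking the neighborhoods,
\[
\Phi_{\mathbf a}(y,S_{x,y}\bs)=\Phi_{\mathbf a}(x,\bs),\qquad|S_{x,y}\bs-\bs|\le C_0|x-y|,
\]
and $S_{x,y}$ tends to the identity in $C^1$ as $x,y\to x_*$.

Choose finitely many disjoint Borel sets, each inside such a ball, of total probability at least $1-\vartheta/2$. Define $S$ by the corresponding map on each set, and as the identity elsewhere. As $x,y\to x_*$, the law of $S\bs$ tends to that of $\bs$ in total variation. This follows by changing variables on each ball, after approximating the restricted density in $L^1$ by a continuous compactly supported function. So for $x,y$ near $x_*$ there is a copy $\bs'$ that equals $S\bs$ with probability at least $1-\vartheta/2$. Compactness of $X_1$ and finiteness of the set of words make $C_0$ and $\rho_0$ uniform. \hfill$\blacksquare$

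\subsection{Proof of Theorem~\ref{thm:one}}
Replacing $V_n$ by $1-V_n$ if necessary, we may assume that the only player is the maximizer, with input set $U$. Let $K=|U|^r$ and $\vartheta=1/(4K^2)$. Take $C_0,\rho_0$ from Lemma~\ref{lem:couple}, and set
\[
C_1=rdC_0/\vartheta,\qquad\Lambda_1=\Lambda^r(1+rC_1).
\]
Choose $\alpha\in(0,1)$ so that $\kappa:=(1-\frac1{2K})\Lambda_1^\alpha<1$. We claim that if $[V_n^q]_\alpha\le M$ for all $q$, then
\begin{equation}\label{eq:decay}
|V_{n+r}^q(x)-V_{n+r}^q(y)|\le\kappa M\rho^\alpha+C_2\rho/\epsilon,\qquad\rho=|x-y|\le\rho_0,
\end{equation}
where $C_2=2Kr|\Pi|s\Lambda_1$. The left side vanishes unless $\rho>0$ and one of the points lies in $X_1$. By symmetry it suffices to bound the signed difference.

\emph{Step 1: blurring an optimal strategy.}
Generate the letter at time $k$ as the quantile of $\lambda(x(k))$ at an independent uniform variable $\chi_k$, using a fixed order on $\Pi$. For $p\in\{x,y\}$ and $\mathbf u\in U^r$, let
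\[
G^p_{\mathbf u}=V_n(\Phi_{\mathbf u}(p,\bs),q^p_{\mathbf u}),
\]
where $q^p_{\mathbf u}$ is reached from $q$ by reading the letters at times $0,\dots,r-1$ of that trajectory. By dynamic programming, $V^q_{n+r}(p)$ is the maximum of $\EE G^p_{\mathbf U}$ over adapted random words $\mathbf U$. Adapted means that input $k$ depends only on the earlier noise, on $\chi_0,\dots,\chi_k$, and on independent randomness. Let $\mathbf U(\bs,\chi)$ be optimal for $x$.

Partition $\R^d$ into cubes of side $C_1\rho$, translated by an independent uniform shift. The \emph{cell} of $\bs$ is the product of the cubes containing its entries. Let $\mathcal G$ be the $\sigma$-algebra generated by the shift, the cell and $\chi$, and put $p_{\mathbf u}=\PP\{\mathbf U=\mathbf u\mid\mathcal G\}$.

After seeing $\varsigma(k)$, draw $\tilde\varsigma(k)$ afresh from $\gamma$ conditioned on the cube of $\varsigma(k)$. The word $\mathbf U(\tilde{\bs},\chi)$ is adapted. Given $\mathcal G$, it is independent of $\bs$ and has law $(p_{\mathbf u})$. Using it from $y$ gives
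\begin{equation}\label{eq:blur}
V^q_{n+r}(x)-V^q_{n+r}(y)\le\sum_{\mathbf u}\EE\big[\mathbf 1_{\{\mathbf U=\mathbf u\}}G^x_{\mathbf u}-p_{\mathbf u}G^y_{\mathbf u}\big].
\end{equation}

\emph{Step 2: freezing the letters.}
Two trajectories with the same input word, initial states in $\{x,y\}$, and noise in the same cell stay within $\Lambda_1\rho$ for $r$ steps. Let $\bar q_{\mathbf u}$ be the automaton state obtained from $x$ when the noise is the center of the cell. It is $\mathcal G$-measurable. Each quantile threshold moves by at most $s\Lambda_1\rho/\epsilon$, so
\[
\PP\{q^p_{\mathbf u}\ne\bar q_{\mathbf u}\}\le r|\Pi|s\Lambda_1\rho/\epsilon.
\]
We may therefore replace every $q^p_{\mathbf u}$ by $\bar q_{\mathbf u}$ in~\eqref{eq:blur}, at a total cost of $C_2\rho/\epsilon$.

Given $\mathcal G$, the values of $G^x_{\mathbf u}$ and $G^y_{\mathbf u}$ now lie in one interval of length $\Omega=M(\Lambda_1\rho)^\alpha$. Subtracting the same $\mathcal G$-measurable quantity from both does not change~\eqref{eq:blur}. So we may assume that both lie in $[0,\Omega]$.

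\emph{Step 3: the gain.}
Since $\sum p_{\mathbf u}^2\ge1/K$,
\begin{equation}\label{eq:gain}
\sum_{\mathbf u}\EE\big[(\mathbf 1_{\{\mathbf U=\mathbf u\}}-p_{\mathbf u})G^x_{\mathbf u}\big]\le\Omega\,\EE\sum_{\mathbf u}p_{\mathbf u}(1-p_{\mathbf u})\le\Big(1-\frac1K\Big)\Omega.
\end{equation}
Next fix $\mathbf u$, and take the coupling of Lemma~\ref{lem:couple}, independent of the shift and of $\chi$. Evaluate $p_{\mathbf u}G^x_{\mathbf u}$ at $\bs$ and $p_{\mathbf u}G^y_{\mathbf u}$ at $\bs'$. They coincide when the coupling succeeds and both blocks lie in one cell. This fails with probability at most $\vartheta+rdC_0/C_1=2\vartheta$. Hence
\[
\sum_{\mathbf u}\EE\big[p_{\mathbf u}(G^x_{\mathbf u}-G^y_{\mathbf u})\big]\le2K\vartheta\,\Omega=\frac{\Omega}{2K}.
\]
Adding this to~\eqref{eq:gain} proves~\eqref{eq:decay}.

\emph{Step 4: induction.}
Let $M=C\epsilon^{-\alpha}$, with $C=\max\{sr\Lambda^r,\rho_0^{-\alpha},C_2/(1-\kappa)\}$. For $n<r$, the bound~\eqref{eq:holder} follows from~\eqref{eq:crude}. Suppose it holds for $n$. If $\rho\le\rho_0\epsilon$, then $\rho/\epsilon\le(\rho/\epsilon)^\alpha$, so the right side of~\eqref{eq:decay} is at most $M\rho^\alpha$. If $\rho>\rho_0\epsilon$, then $M\rho^\alpha\ge1$. Thus the bound holds for $n+r$. \hfill$\blacksquare$

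\subsection{Required Lemma and the Proof of Theorem~\ref{thm:two}}
Fix $\alpha\in(0,1)$ and positive numbers $\rho_j\to0$. For functions $g_j$ on a Euclidean space with $\sup_j[g_j]_\alpha<\infty$, define the \emph{blow-up} at $z$ by
\[
g_j^z(t)=\rho_j^{-\alpha}\big(g_j(z+\rho_jt)-g_j(z)\big).
\]
We call $(g_j)$ \emph{flat along} a field $\Delta$ if, for every $T>0$, the uniformly bounded functions
\[
z\mapsto\sup\{|g_j^z(t)|:\ t\in\Delta(z),\ |t|\le T\}
\]
tend to zero in measure on bounded sets.

We use the compactness theorem for Young measures~\cite{Val,AM} in the following form. Let $\mathcal K$ be a compact metric space and let $b_j:\R^N\to\mathcal K$ be Borel. Then there are a subsequence and a measurable family of probability measures $\pi_z$ on $\mathcal K$ such that
\begin{equation}\label{eq:young}
\int\Theta(z,b_j(z))\,dz\to\iint\Theta(z,b)\,\pi_z(db)\,dz\quad\text{for all }\Theta\in L^1(\R^N;C(\mathcal K)).
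\end{equation}

\begin{lemma}\label{lem:avg}
Let $[D_xf_a\ \ D_\varsigma f_a]$ have rank $s$ almost everywhere, and let $\Delta\rightsquigarrow\Delta'$. Let $g_j:\R^s\to\R$ be bounded functions with $[g_j]_\alpha\le1$. If $(g_j)$ is flat along $\Delta$, then $(P_ag_j)$ is flat along $\Delta'$.
\end{lemma}

{\bf Proof:}
Write $z=(x,\varsigma)$, $G_j=g_j\circ f_a$ and $\bar G_j(z)=P_ag_j(x)$. Let
\[
\tilde\Gamma(z)=\{t\in\R^{s+d}:\ Df_a(z)t\in\Delta(f_a(z))\}.
\]
Its projection to $\R^s$ is $\Gamma(z):=\Gamma_a^\Delta(z)$.

\emph{Step 1: $(G_j)$ is flat along $\tilde\Gamma$.}
Since $f_a$ is $C^1$ and $[g_j]_\alpha\le1$,
\[
G_j^z(t)=g_j^{f_a(z)}(Df_a(z)t)+o(1),
\]
uniformly for bounded $z$ and $t$. By the rank assumption, $f_a$ sends Lebesgue measure on a bounded set to an absolutely continuous measure of bounded support. Composition with $f_a$ therefore preserves convergence in measure on bounded sets, and the claim follows.

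\emph{Step 2: passing to the limit.}
The pairs $(G_j^z,\bar G_j^z)$ vanish at $0$ and have H\"older seminorms at most $2\Lambda$. Such pairs form a compact metric space under locally uniform convergence. Starting from any subsequence, apply~\eqref{eq:young}. Let $(\mathsf G,\bar{\mathsf G})$ be a pair of random functions with law $\pi_z$, and let $\EE_z$ denote its expectation. Outside null sets of base points, the following hold.
\begin{enumerate}[(P1)]
\item The pair has jointly stationary increments.
\item $\mathsf G$ vanishes on $\tilde\Gamma(z)$ almost surely.
\item $\bar{\mathsf G}(e,c)=\bar{\mathsf G}(e)$ does not depend on $c\in\R^d$, and its law depends only on $x$.
\item For all $v\in\R^s$,
$\ \EE_x\bar{\mathsf G}(v)^2=\int\EE_{(x,\varsigma)}[\mathsf G(v,0)\bar{\mathsf G}(v)]\,\gamma(\varsigma)\,d\varsigma$.
\end{enumerate}
For (P1), the blow-up at $z+\rho_jt$ is obtained from the blow-up $b$ at $z$ by the map $b\mapsto b(t+\cdot)-b(t)$. Translating $z$ by $\rho_jt$ does not affect the limit~\eqref{eq:young}, by continuity of translation in $L^1$. So $\pi_z$ is invariant under this map for rational $t$, and then for all $t$ by continuity.

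Property (P2) follows from Step 1 and~\eqref{eq:young}, applied to the supremum of $|\mathsf G(t)|$ over $t\in\tilde\Gamma(z)$, $|t|\le T$, with $z$ restricted to a bounded set. Property (P3) holds because $\bar G_j$ does not depend on $\varsigma$. For (P4), multiply the identity
\[
\bar G_j^x(v)=\int G_j^{(x,\varsigma)}(v,0)\gamma(\varsigma)\,d\varsigma
\]
by $\bar G_j^x(v)$ and by an integrable function of $x$. Then integrate and pass to the limit. This gives (P4) for rational $v$, and hence for all $v$.

\emph{Step 3: a spectral argument.}
Fix $x$ outside the exceptional sets, including that of~\eqref{eq:T}, and fix $v\in\Delta'(x)$. The random function $Y(e)=\bar{\mathsf G}(e+v)-\bar{\mathsf G}(e)$ is bounded, continuous and stationary. By Bochner's theorem and (P3), there is a finite measure $\nu$ on $\R^s$, independent of $\varsigma$, such that
\[
\EE_x[Y(e)Y(e')]=\int\exp(\mathrm i\,\xi\cdot(e-e'))\,\nu(d\xi).
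\]
The sum $\sum_{k=0}^{N-1}Y(kv)$ telescopes to $\bar{\mathsf G}(Nv)$. Hence
\[
\nu(v^\perp)\le\EE_x\Big|\frac1N\sum_{k=0}^{N-1}Y(kv)\Big|^2=O(N^{2\alpha-2})\to0.
\]
So $\nu$-almost every $\xi$ fails to be orthogonal to $\Delta'(x)$. By Fubini's theorem and~\eqref{eq:T},
\begin{equation}\label{eq:null}
\int\nu(\Gamma(x,\varsigma)^\perp)\,\gamma(\varsigma)\,d\varsigma=\int\PP\{\xi\perp\Gamma(x,\varsigma)\}\,\nu(d\xi)=0.
\end{equation}

Now fix $z=(x,\varsigma)$ satisfying (P1)--(P3) and $\nu(\Gamma(z)^\perp)=0$. Put $Z(t)=\mathsf G(t+(v,0))-\mathsf G(t)$. For $t=(e,c)\in\tilde\Gamma(z)$, properties (P1) and (P2) give $Z(t)=Z(0)$ almost surely. By stationarity,
\[
\EE_z[Z(0)Y(0)]=\EE_z[Z(t)Y(e)]=\EE_z[Z(0)Y(e)]\qquad\text{for all }e\in\Gamma(z).
\]
Let $\xi_\Gamma$ be the orthogonal projection of $\xi$ to $\Gamma(z)$. Average over a centered isotropic Gaussian vector $e\in\Gamma(z)$ of variance $T^2$, and apply the Cauchy--Schwarz inequality:
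\[
\big|\EE_z[Z(0)Y(0)]\big|^2\le\EE_z[Z(0)^2]\int\exp(-T^2\|\xi_\Gamma\|^2)\,\nu(d\xi).
\]
As $T\to\infty$, the integral tends to $\nu(\Gamma(z)^\perp)=0$. Since $Z(0)Y(0)=\mathsf G(v,0)\bar{\mathsf G}(v)$, equation~\eqref{eq:null} shows that the right side of (P4) is zero.

Thus $\bar{\mathsf G}$ vanishes on $\Delta'(x)$ almost surely, for almost every $x$. By~\eqref{eq:young}, the extracted subsequence of $(P_ag_j)$ is flat along $\Delta'$. The initial subsequence was arbitrary, so the whole sequence is flat. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:two}:}
Suppose that~\eqref{eq:holder} fails for some $\alpha\in(0,1)$ and some alphabet $\Pi$. Then there are automata, labellings, tolerances $\epsilon_j$ and times $n_j$, with cost-to-go functions $V_{j,n}^q$, such that
\[
M_j:=\max_{n\le n_j}\max_q\,[V_{j,n}^q]_\alpha\quad\text{satisfies}\quad\epsilon_j^\alpha M_j\to\infty.
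\]
Decreasing $n_j$, we may assume that the maximum is attained at $n=n_j$. By~\eqref{eq:crude}, $n_j\to\infty$. Choose $q_j$ and $x_j\ne y_j$ such that, with $\rho_j=|x_j-y_j|$,
\begin{equation}\label{eq:contra}
|V_{j,n_j}^{q_j}(x_j)-V_{j,n_j}^{q_j}(y_j)|\ge\tfrac12M_j\rho_j^\alpha.
\end{equation}
Since $M_j\to\infty$, we have $\rho_j\to0$. One of the two points lies in $X_1$, so we may assume that $x_j\to x_*\in X_1$.

For $0\le k\le m$, let $\mathcal F_k$ be the family of all sequences $\big(V^{q}_{j,\,n_j-r-m+k}/M_j\big)_j$, where $q$ may depend on $j$. Their terms have H\"older seminorm at most $1$. We claim that every sequence in $\mathcal F_k$ is flat along $\Delta_k$.

This is trivial for $k=0$. For the induction step, apply~\eqref{eq:step} with $y=x+\rho_je$, where $e\in\Delta_{k+1}(x)$ and $|e|\le T$, and divide by $M_j\rho_j^\alpha$. The first term is at most $(sT)^\alpha/(\epsilon_j^\alpha M_j)$, which tends to zero. The second is a maximum over the fixed finite set of pairs $(\sigma,a)$. Lemma~\ref{lem:avg} applies to each pair, which proves the claim.

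Finally, iterate~\eqref{eq:step} $r$ times from $(x_j,y_j)$, using the same noise for both points and bounding each maximum by a sum. Together with~\eqref{eq:contra}, this gives
\[
\frac12\le o(1)+\sum_{\boldsymbol\sigma\in\Pi^r}\ \sum_{\mathbf a\in(U\times W)^r}\EE\,\omega_{j,\boldsymbol\sigma}(\Phi_{\mathbf a}(x_j,\bs)).
\]
Here $\omega_{j,\boldsymbol\sigma}(x)=\sup_{|e|\le\Lambda^r}|g_j^x(e)|$, where $(g_j)\in\mathcal F_m$ corresponds to the automaton state reached from $q_j$ by $\boldsymbol\sigma$. Since $\Delta_m=\R^s$, these uniformly bounded functions tend to zero in measure on bounded sets. By Lemma~\ref{lem:couple}, the law of $\Phi_{\mathbf a}(x_j,\bs)$ converges in total variation to that of $\Phi_{\mathbf a}(x_*,\bs)$, which has a density. Every expectation therefore tends to zero, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:class}}
Write $J=Dg$ and $x^+=f_a(x,\varsigma)$.

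\emph{Case (a).}
If $\varphi$ is affine, absorb it into $A$ and an additive constant, which plays no role below, and take $E=0$ and $\varphi=\sin$. So we may assume that $\varphi'$ is nonconstant. Its level sets are then discrete. Put $A_b=A+bEF$, so that $J(x)=A_{\varphi'(Fx)}$.

Since $FR\ne0$, for any initial state and inputs some noise block gives $Fx(1)=\dots=Fx(s-1)=c$. At that block, the noise Jacobian of $x(s)$ is the controllability matrix of $(A_{\varphi'(c)},R)$. By analyticity, (\textbf H) holds with $r=s$.

The pair $(A_b,R)$ is controllable for all but finitely many $b$. So $[J(x)\ \ R]$ has rank $s$ for almost every $x$. Equivalently, $J(x)^T$ is injective on $N_1:=\ker R^T$. Let $N_{k+1}$ be the span of the vectors in $N_1$ that belong to $A_b^TN_k$ for at least two values of $b$. For $k\ge1$, set $\Delta_k(x)=(J(x)^TN_k)^\perp$. Then $\Gamma_a^{\Delta_0}(x,\varsigma)=\Delta_1(x)$, and for $k\ge1$,
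\[
\Gamma_a^{\Delta_k}(x,\varsigma)^\perp=J(x)^T\big(N_1\cap J(x^+)^TN_k\big).
\]
Suppose that $\xi$ lies in this space with positive probability. For almost every $x$, we have $\xi=J(x)^T\xi'$ for a unique $\xi'\in N_1$. The variable $\varphi'(Fx^+)$ has no atoms, because $FR\ne0$. Hence $\xi'\in A_b^TN_k$ for infinitely many $b$, and $\xi'\in N_{k+1}$. This proves $\Delta_k\rightsquigarrow\Delta_{k+1}$.

By induction the spaces $N_k$ decrease, so they stabilize at some $N$. It remains to show that $N=\{0\}$. The space $N$ is spanned by vectors
\[
\xi'=A_b^T\mu=A_{b'}^T\mu',\qquad\xi',\mu,\mu'\in N,\quad b\ne b'.
\]
Choose $R_1\in\im R$ with $FR_1=1$, and put $\tilde A=A(I-R_1F)$. Then $A_b(I-R_1F)=\tilde A$ for every $b$, and $R_1^T\xi'=0$. So $\xi'=\tilde A^T\mu=\tilde A^T\mu'$. It follows that $N\subseteq\tilde A^TN$, and counting dimensions shows that $\tilde A^T$ is injective on $N$.

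Hence $\mu=\mu'$, which forces $E^T\mu=0$ and $\xi'=A^T\mu$. Thus $N\subseteq A^T(N\cap\ker E^T)$. Counting dimensions again gives $N\subseteq\ker E^T$ and $A^TN=N$. So $N$ is invariant under $A_{\varphi'(c)}^T$ and lies in $\ker R^T$. Controllability gives $N=\{0\}$.

\emph{Case (b).}
Take $\Delta_1(x)=J(x)^{-1}\im R=\Gamma_a^{\Delta_0}(x,\varsigma)$. Then
\[
\Gamma_a^{\Delta_1}(x,\varsigma)=J(x)^{-1}\big(\im R+J(x^+)^{-1}\im R\big).
\]
If $\xi$ is orthogonal to this space with positive probability, then by analyticity it is so for all $\varsigma$, and the hypothesis gives $\xi=0$. So (\textbf T) holds with $m=2$.

Let $S_k$ be the image of the noise Jacobian of $x(k)$. Then $S_1=\im R\ne\{0\}$ and $S_{k+1}=J(x(k))S_k+\im R$. The space $S_k$ contains $\im R$ and does not depend on $\varsigma(k-1)$. If $S_k\ne\R^s$, the hypothesis and analyticity give $J(x(k))^{-1}\im R\not\subseteq S_k$ for almost every $\varsigma(k-1)$, and then $\dim S_{k+1}>\dim S_k$. So (\textbf H) holds with $r=s$. \hfill$\blacksquare$

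\section{Proof of Statements: Section~\ref{sec:ctrl}}\label{app:B}

{\bf Proof of Proposition~\ref{prop:cert}:}
Let $q_k$ be the automaton state before $\sigma_k$ is read, and put $Z_k=\hat V_{H+1-k}([x(k)],q_k)$. For all $x$, $a$ and $\varsigma$,
\[
\big|[f_a(x,\varsigma)]-[f_a([x],\varsigma)]\big|\le(\Lambda+1)\eta.
\]
The recursion for $\hat V$ therefore shows that, under $\mathbf C$ and against any adversary, $\EE Z_{k+1}\ge\EE Z_k-\beta_{H-k}$ for $0\le k\le H$, where $\beta_0=0$. Now $Z_0=\hat v(x_0)$, and $Z_{H+1}$ is the indicator that $\sigma_0\cdots\sigma_H$ is accepted. Since $\eta\le\epsilon$, this word is almost surely an $\epsilon$-trace. This proves the first claim, and gives $v^+_\epsilon\ge\hat v-\beta$.

Conversely, let Player~II draw the letters in the same way and answer each $u$ by a minimizing $w$. Then $\EE Z_{k+1}\le\EE Z_k+\beta_{H-k}$ against every strategy of Player~I. If every $\epsilon$-trace is accepted, so is the drawn word. Hence $v^-_\epsilon\le\hat v+\beta$. \hfill$\blacksquare$

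\medskip
{\bf Proof of Theorem~\ref{thm:main}:}
Repeat the preceding argument with $V_n$ and $x(k)$ in place of $\hat V_n$ and $[x(k)]$. There is then no error term, and we get
\[
v^-_\epsilon(x_0)\le V_{H+1}(x_0,q_0)\le v^+_\epsilon(x_0).
\]
Let $M=C\epsilon^{-\alpha}$ be the bound in~\eqref{eq:holder}. Rounding the successor state changes $V_n$ by at most $M\eta^\alpha$, and the recursion is nonexpansive in the supremum norm. By induction, $|\hat V_n-V_n|\le nM\eta^\alpha$ on the lattice. Consequently,
\[
|\hat v(x_0)-V_{H+1}(x_0,q_0)|\le(H+2)M\eta^\alpha,\qquad\beta_n\le(2n+\Lambda+1)M\eta^\alpha.
\]
These give both estimates. The size bounds follow by solving for $\eta$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:lower}:}
Suppose that $n\ge1$ steps remain and that $u=(l+\frac{13i}{25},\frac j{25})$. Put
\[
\theta=26^n\zeta,\qquad\phi=26^{n-1}(13\zeta-u_1),\qquad t=26^{n-1}(z-u_2).
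\]
The next phase is $\theta^+=26^{n-1}\zeta^+=w_1\phi+w_2t$. Since $26\equiv1\pmod{25}$,
\[
2\phi\equiv\theta-\tfrac i{25},\qquad t\equiv26^{n-1}z-\tfrac j{25}\pmod1.
\]

\emph{Player~I can maintain $\langle\theta\rangle\le\frac2{25}$ and $|\zeta|\le3$.}
Choose $i$ so that $\langle2\phi\rangle\le\frac1{25}$, and then $l$ so that $|13\zeta-u_1|\le\frac12$. Now $\phi$ is within $\frac1{50}$ of some $h\in\frac12\Z$. Choose $j$ with $\langle t-h\rangle\le\frac1{50}$. For every $w\in W$, the integer $w_1+w_2$ is even, so $(w_1+w_2)h\in\Z$. Hence
\[
\langle\theta^+\rangle\le\tfrac3{50}+\tfrac1{50}=\tfrac2{25},\qquad|\zeta^+|\le\tfrac32+1+\tfrac{12}{25}<3.
\]

\emph{Player~II can maintain $\langle\theta\rangle\ge\frac3{25}$.}
Whatever $u$ is, $\langle2\phi\rangle\ge\frac2{25}$. If $\langle2\phi\rangle>\frac14$, take $w_1=1$. Otherwise take $w_1=3$, and note that $3\langle2\phi\rangle\in[\frac6{25},\frac34]$. In both cases $\langle2w_1\phi\rangle\ge\frac6{25}$. Since
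\[
(w_1\phi+t)+(w_1\phi-t)=2w_1\phi,
\]
one of the two signs $w_2$ gives $\langle\theta^+\rangle\ge\frac3{25}$.

Both statements hold for every realization of the noise. When no steps remain, the phase is $\zeta(n)$. The numbers $\frac2{25}$ and $\frac3{25}$ lie at distance $\frac1{50}\ge\epsilon$ from $\frac1{10}$, on opposite sides. This proves~\eqref{eq:osc}.

For $b\in\{0,1\}^H$, let $\zeta_b=\frac12\sum_{n=1}^Hb_n26^{-n}$. Modulo $1$, the number $26^n\zeta_b$ lies in $\frac12b_n+[0,\frac1{50}]$. So the value of $\psi_n$ at $(\zeta_b,0)$ is $1-b_n$. Since $\delta<\frac12$, these $2^H$ initial states must receive distinct abstract states. \hfill$\blacksquare$

\section{Proof of Statements: Section~\ref{sec:case}}\label{app:C}

{\bf Proof of Proposition~\ref{prop:norel}:}
Suppose that $\mathcal R_1$ witnesses $\mathfrak D\preceq^\delta_\epsilon\widehat{\mathfrak D}$ and $\mathcal R_2$ witnesses $\widehat{\mathfrak D}\preceq^\delta_\epsilon\mathfrak D$. Call $(x,x')$ \emph{linked} if some abstract state is $\mathcal R_1$-related to $x$ and $\mathcal R_2$-related to $x'$. By finiteness, two distinct states $(t,0,0)$ and $(t',0,0)$ are linked. We extend them to a sequence of linked pairs whose first members satisfy
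\begin{equation}\label{eq:inv}
|\zeta_1|\le4,\qquad|\zeta_2|\le21,\qquad|z-5\zeta_2|\le4.
\end{equation}
Such states lie in $[-109,109]^3$. So the properties of both relations apply, and $\|x-x'\|\le\frac12$.

At time $k$, the vector $d_{k+1}=\zeta'(k+1)-\zeta(k+1)\in\R^2$ is already determined. Let $y=(-5d_{k+1,2},\,5d_{k+1,1})$. Choose $u\in U$ within $\pi$ of $5\zeta_2(k+1)$, as an even multiple of $\pi$ if $y_1y_2\le0$ and an odd multiple otherwise.

The relation $\mathcal R_1$ supplies $\hat u$, and $\mathcal R_2$ supplies $u'$. Given any $w'$, the relation $\mathcal R_2$ supplies $\hat w$, and $\mathcal R_1$ supplies $w$. Glue the two couplings along the abstract successor. The concrete successors are then linked with probability at least $1-2\delta\ge\frac23$. The event $|w+\varsigma|\le\frac12$ for the first copy has probability greater than $0.34$. So we may choose linked successors for which it occurs. They satisfy~\eqref{eq:inv}, and both $z(k+1)$ and $z'(k+1)$ are within $1$ of $u$.

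By the mean value theorem,
\[
d_{k+2}=y+\big(z'(k+1)-z(k+1)\big)(1,b),\qquad\tfrac14\le|b|\le\tfrac12,\quad by_1y_2\le0.
\]
Therefore
\[
\|d_{k+2}\|\ge\frac{|y_2-by_1|}{\sqrt{1+b^2}}\ge\frac{|b|\,\|y\|}{\sqrt{1+b^2}}\ge\frac5{\sqrt{17}}\|d_{k+1}\|.
\]
Since $d_1=(0,5(t'-t))\ne0$, the sequence $d_k$ is unbounded. This contradicts $\|x-x'\|\le\frac12$. \hfill$\blacksquare$

\end{document}
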